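\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ONE}{\mathbf 1}
\newcommand{\cO}{\mathcal O}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\fR}{\mathfrak R}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Unbiased deconvolution of arbitrary distribution functions\\ at the error-free rate for some continuous errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct continuous symmetric error distributions, with characteristic function vanishing at infinity, under which every distribution function can be estimated without bias and at the same rate as from exact data. The estimator averages translates of one bounded function. It satisfies a Donsker theorem and a Dvoretzky--Kiefer--Wolfowitz inequality whose constant depends only on the known error distribution. Nothing is assumed about the target. Our errors are special: they have a singular component and no logarithmic moment, although they approximate any symmetric absolutely continuous law in total variation. Their characteristic functions have zeros, and we show that this is unavoidable for symmetric continuous errors. We also characterize the errors under which all distribution functions can be estimated consistently in the supremum norm.
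\end{abstract}

\section{Introduction}

Let $\chi$ be an unknown and $\mu$ a known probability measure on $\R$. Suppose that we observe independent copies $Y_1,\dots,Y_n$ of $X+\varepsilon$, where the target $X\sim\chi$ and the error $\varepsilon\sim\mu$ are independent. The distribution functions (d.fs.) and characteristic functions (c.fs.) of these variables are related by
\begin{equation}\label{conv}
F_{\chi*\mu}(\xi)=\int F_\chi(\xi-y)\,\mu(dy),\qquad \Phi_{\chi*\mu}(t)=\Phi_\chi(t)\Phi_\mu(t).
\end{equation}
If there is no error, the empirical d.f.\ $F_n$ recovers $F_\chi$ without any assumption. It is unbiased, and by the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \cite{DKW,Massart},
\begin{equation}\label{dkw}
\Prob\bigl(\sqrt n\,\norm{F_n-F_\chi}_\infty>z\bigr)\le 2e^{-2z^2}\qquad(n\ge1,\ z>0).
\end{equation}
If $\Phi_\mu$ vanishes at infinity, the inversion of (\ref{conv}) is ill-posed. The usual remedy is to regularize, which causes a bias whose size depends on the target.

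For instance, Kaiser \cite{K1} symmetrizes the error and truncates a geometric series for the reciprocal c.f. The resulting Neumann sum is defined for arbitrary $\chi$, but its uniform convergence is shown under a condition that forces $F_\chi$ to be continuous. In \cite{K2} he obtains unbiased estimators for one-sided discrete errors and names an unrestricted deconvolution estimator as a goal. Hall and Lahiri \cite{HL} and Dattner, Goldenshluger and Juditsky \cite{DGJ} reach the pointwise rate $n^{-1/2}$ for sufficiently rough error densities and regular targets. S\"ohl and Trabs \cite{ST} prove a Donsker theorem for errors that are ordinary smooth of order below $1/2$, when the target has a bounded density and enough moments. Mynbaev, Martins-Filho and Brown \cite{MMB} admit arbitrary targets. They establish consistency at continuity points and for prespecified jumps, with rates that depend on the target. Zeros of $\Phi_\mu$ are usually excluded or treated as a further difficulty, see \cite{BG}.

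The purpose of this article is to show that ill-posedness need cost neither unbiasedness, nor the rate, nor any assumption on the target. We construct continuous symmetric errors $\mu$ with $\Phi_\mu(\pm\infty)=0$, and for each of them a bounded function $G$, such that
\begin{equation}\label{est}
\widehat F_n(\xi):=\frac1n\sum_{k=1}^nG(Y_k-\xi)
\end{equation}
is unbiased for $F_\chi(\xi)$ and satisfies (\ref{dkw}) for all $\chi$, with another constant in the exponent. To our knowledge, no continuous error with this property was known.

After preliminaries in \S\ref{SecPre}, we state the theorem and define $\mu$ in \S\ref{SecErr}. The error has two special components. The first lives on a Cantor set with almost no additive relations, and it yields an approximate inverse in \S\ref{SecApp}. Its random construction is in the spirit of Salem \cite{Salem} and Rudin \cite{Rudin60}. The second is lacunary and has very heavy tails. It makes the integral $\int_0^\infty e^{i\tau\mu}\,d\tau$ converge on test functions, and in \S\ref{SecEx} this integral takes the place of the Neumann sum and removes the bias. Here we borrow the device by which Malliavin \cite{Mal} disproved spectral synthesis, see also \cite[\S7.6]{Rudin62}. In \S\ref{SecNec} we show that a continuous error needs a singular component even for consistency in the supremum norm. If it is symmetric, its c.f.\ must also have zeros for the rate $n^{-1/2}$. We close in \S\ref{SecCon} with open questions.

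\section{Notation and preliminaries}\label{SecPre}

For a complex measure $\nu$ we denote by $\norm\nu$ its total variation, by $\Phi_\nu(t):=\int e^{itx}\nu(dx)$ its Fourier--Stieltjes transform, and by $\mathcal N_\nu$ the set of real zeros of $\Phi_\nu$. We put $e^\nu:=\sum_{k\ge0}\nu^{*k}/k!$, so that $\norm{e^\nu}\le e^{\norm\nu}$. For a function $f$ we write $(\nu*f)(x):=\int f(x-y)\nu(dy)$ and $\widehat f(t):=\int e^{itx}f(x)\,dx$. Further, $V(f)$ is the variation of $f$ on $\R$, and $\norm f_\infty$ is the supremum of $|f|$ over all points. The letters $C,c$ denote positive constants, which may change from line to line and may depend on $\mu$.

We use Wiener's lemma in the following form. If $\mu$ is symmetric and $\Phi_\mu$ has no zero on a compact symmetric set, there is a real $\rho\in L^1(\R)$ with $\widehat\rho\,\Phi_\mu=1$ on that set.

The statistical cost of a bounded Borel function $f$ will be measured by
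\[
[f]:=\norm f_\infty+\sup_{n,P}\sqrt n\;\E\sup_{\xi\in\R}\Bigl|\frac1n\sum_{k=1}^nf(Y_k-\xi)-\E f(Y_1-\xi)\Bigr|,
\]
where the $Y_k$ are independent with an arbitrary common law $P$. Such suprema over $\xi$ are universally measurable, because $f(y-\xi)$ is jointly Borel \cite[\S5.3]{Dudley99}. Let $\cD$ be the set of all $f$ with $[f]<\infty$ whose translates form a $P$-Donsker class for every $P$.

Given $y_1,\dots,y_m\in\R$, we call the vectors $(f(y_k-\xi))_{k\le m}$, $\xi\in\R$, the \emph{traces} of $f$. A real $f$ has \emph{polynomial traces} if there is a $d$ such that, for all $m$, all points and all $0<\epsilon\le1$, its traces can be covered by $(2m/\epsilon)^d$ cubes of side $\epsilon$. If $V(f)<\infty$, then $1+mV(f)/\epsilon$ cubes suffice. Comparing covering with packing numbers shows that the property passes to pointwise limits of functions with a common $d$. The next lemma is standard and is verified in Appendix \ref{AppEnt}.

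\begin{lemma}[the space $\cD$]\label{LemD}
$\cD$ is a Banach space with the translation invariant norm $[\,\cdot\,]$. Moreover:
\begin{enumerate}
\item[(1)] If $f$ is continuous, $\norm f_\infty\le M$ and $V(f)\le V<\infty$, then $f\in\cD$ and $[f]\le CM\sqrt{\log(e+V/M)}$.
\item[(2)] Every bounded Borel function with polynomial traces belongs to $\cD$.
\end{enumerate}
\end{lemma}

\section{Construction of the error distribution}\label{SecErr}

Our main result is the following.

\begin{theorem}[DKW inequality under a continuous error]\label{Main}
Every symmetric absolutely continuous law is a limit in total variation of continuous symmetric laws $\mu$ with $\Phi_\mu(\pm\infty)=0$ that have the following property. There are a bounded Borel function $G$ and a constant $c_\mu>0$ such that, for every probability measure $\chi$, the estimator (\ref{est}) satisfies:
\begin{enumerate}
\item[(1)] $\E\widehat F_n(\xi)=F_\chi(\xi)$ for all $\xi\in\R$ and $n\ge1$;
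\item[(2)] $\Prob(\sqrt n\,\norm{\widehat F_n-F_\chi}_\infty>z)\le2\exp(-c_\mu z^2)$ for all $z>0$ and $n\ge1$;
\item[(3)] $\sqrt n(\widehat F_n-F_\chi)$ converges in law in $\ell^\infty(\R)$ to a tight centered Gaussian process.
\end{enumerate}
\end{theorem}

Statement (1) is the inversion formula $F_\chi(\xi)=\int G(y-\xi)F_{\chi*\mu}(dy)$. It involves no limit and holds at the jumps of $F_\chi$ as well. Statement (2) gives confidence bands with width of order $n^{-1/2}$, valid for all $n$ and $\chi$. This order is optimal even for exact data. The function $G$ must have uncountably many discontinuities, since otherwise $\mu*G$ would be continuous. In particular, $\widehat F_n$ need not be a d.f. The proof will be completed in \S\ref{SecEx}.

For $j\ge1$ we fix the scales
\[
r_j:=2^{-j^4},\qquad \eta_j:=2^{-j^3},\qquad \sigma_j:=\eta_jr_j,\qquad b_j:=1/r_j,
\]
and note that $r_{j+1}\le\eta_{j+1}\sigma_j$. Let $\cI_j$, the $j$-th generation, consist of the half-open dyadic intervals of length $2^{-j}$ in $[0,1)$. To each $I\in\cI_j$, $j\ge1$, we attach a number $\ell_I\in[0,\sigma_j]$, to be chosen below. For $\kappa\in\{0,1\}$ and $\theta\in[0,1)$, let $Z_\kappa(\theta)$ be the sum of $\ell_I$ over all $I\ni\theta$ whose generation has parity $\kappa$. For $I\in\cI_j$, let $a_I$ be the sum of $\ell_{I'}$ over all $I'\supseteq I$ in the generations $j,j-2,\dots$. Then $0\le Z_\kappa\le1/2$ and
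\begin{equation}\label{tail}
0\le Z_\kappa(\theta)-a_I\le2\sigma_{j+2}\qquad(\theta\in I\in\cI_j,\ j\equiv\kappa\bmod2).
\end{equation}
Let $\gamma$ be the law of $\pm Z_\kappa(\theta)$, where the sign, $\kappa$ and $\theta$ are independent and uniform.

\begin{lemma}[choice of the $\ell_I$]\label{LemChoice}
The numbers $\ell_I$ can be chosen such that $\Phi_\gamma(\pm\infty)=0$ and, for all large $j$ and all integers $n_I$,
\begin{equation}\label{sep}
\Bigl|\sum_{I\in\cI_{j-2}\cup\cI_{j-1}}n_Ia_I\Bigr|>20r_j\qquad\text{whenever }1\le\sum_I|n_I|\le4.
\end{equation}
\end{lemma}

\begin{proof}
Take the $\ell_I$ independent and uniform on their ranges. There are at most $C16^j$ sums in (\ref{sep}). If $n_I\ne0$, then $\ell_I$ enters the sum only through $a_I$. Conditioning on the other variables, we see that the inequality fails with probability at most $40r_j/\sigma_{j-1}\le40\eta_j$. By the Borel--Cantelli lemma, (\ref{sep}) almost surely holds for all large $j$.

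Let $\varphi$ be the c.f.\ of $Z_\kappa$ and let $j\equiv\kappa$. Then $\varphi(t)=\sum_{I\in\cI_j}e^{it\ell_I}\varphi_I(t)$, where $|\varphi_I|\le2^{-j}$ and $\varphi_I$ depends only on the other generations. Given these, the summands are independent. For $t\ge b_{j+1}$ the conditional mean of the sum has modulus at most $2/(\sigma_jt)\le2\eta_{j+1}$. Hoeffding's inequality gives
\[
\Prob\bigl(|\varphi(t)|>2\eta_{j+1}+1/j\bigr)\le4\exp(-c2^j/j^2).
\]
This remains summable in $j$ after a union bound over a grid of mesh $1/j$ in $[b_{j+1},b_{j+3}]$. Since $\varphi$ is $1$-Lipschitz, it almost surely vanishes at infinity.
\end{proof}

We fix such a choice. Let $\lambda_0$ be any symmetric law with a bounded, compactly supported density, and let $0<q<1/2$. For $j\ge1$, let $\lambda_j$ be the uniform law on $\{-b_j,b_j\}+[-\sigma_j,\sigma_j]$. Put $p_0:=1-2q$ and $p_j:=p_1j^{-5/4}$, where $\sum_{j\ge1}p_j=q$. The error distribution and its truncations are
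\begin{equation}\label{mu}
\mu:=q\gamma+\sum_{l\ge0}p_l\lambda_l,\qquad \mu_j:=q\gamma+\sum_{0\le l<j}p_l\lambda_l.
\end{equation}
Clearly $\mu$ is symmetric and $\Phi_\mu(\pm\infty)=0$, so $\mu$ is continuous. As $\norm{\mu-\lambda_0}\le4q$, these laws approximate every symmetric absolutely continuous law. It remains to find $G\in\cD$ with $\mu*G=\ONE_{(-\infty,0]}$ at every point. From now on $j\ge j_0$, where $j_0$ is a sufficiently large constant.

\section{An approximate inverse}\label{SecApp}

Fix a smooth, odd, non-decreasing function $S$ with $S=0$ on $[0,1/2]$ and $S=1$ on $[1,\infty)$. We decompose the sign function by scales,
\begin{equation}\label{bands}
\sgn(x)=S(x/r_{j_0})+\sum_{j\ge j_0}\psi_j(x),\qquad \psi_j(x):=S(x/r_{j+1})-S(x/r_j).
\end{equation}
The function $\psi_j$ is odd and supported in $r_{j+1}/2\le|x|\le r_j$. It satisfies $|\psi_j|\le1$, $V(\psi_j)\le4$, $|\psi_j'|\le Cb_{j+1}$ and
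\begin{equation}\label{psihat}
|\widehat\psi_j(t)|\le C\min\{r_j,\ |t|^{-1},\ b_{j+1}t^{-2}\}.
\end{equation}
On the scales between $r_{j+1}$ and $r_j$, the variable $Z_\kappa$ with $\kappa\equiv j-1$ looks like a uniform point of the finite set $A_j:=\{a_I:I\in\cI_{j-1}\}$. This suggests the definitions
\[
u_j:=\frac4q\sum_{a\in A_j}\psi_j(\cdot-a),\qquad K:=\bigcap_{j\ge j_0,\ j\text{ even}}\bigl(A_j+[-r_j,r_j]\bigr).
\]
By (\ref{sep}), the summands of $u_j$ have disjoint supports. Hence $|u_j|\le C$, $|u_j'|\le Cb_{j+1}$ and $V(u_j)\le C2^j$. Also $|\widehat u_j|\le C2^j|\widehat\psi_j|$, so that $\norm{\widehat u_j}_1+\norm{\widehat\psi_j}_1\le C4^j$.

\begin{lemma}[approximate inversion]\label{LemApp}
We have $\mu*\ONE_K=\frac q4\ONE_{\{0\}}$ and
\begin{equation}\label{app1}
\norm{\mu_j*\psi_j}_\infty+\norm{\mu_j*u_j-\psi_j}_\infty\le C2^{-j}.
\end{equation}
Furthermore, for all $\tau\ge0$,
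\begin{equation}\label{app2}
\norm{e^{i\tau\mu_j}*\psi_j-\psi_j}_\infty+\norm{e^{i\tau\mu_j}*u_j-u_j-i\tau\psi_j}_\infty\le C(1+\tau)^4j^32^{-j}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi$ be a Borel function with $|\phi|\le\ONE_{[-r_j,r_j]}$, and let $\kappa\equiv j-1$. We claim that, uniformly in $x$,
\begin{equation}\label{diag}
\sum_{a\in A_j}(\gamma*\phi)(x-a)=\frac14\sum_{I\in\cI_{j-1}}\int_I\phi\bigl(x+Z_\kappa(\theta)-a_I\bigr)\,d\theta+\cO(2^{-j}).
\end{equation}
The left side is the mean of $\sum_a\phi(x\pm Z_{\kappa'}(\theta)-a)$ over the sign, $\kappa'$ and $\theta$. Let $I\ni\theta$ be the interval in $\cI_{j-2}\cup\cI_{j-1}$ of parity $\kappa'$. The terms with positive sign and $a=a_I$ give the main term. Any other non-zero term has $|x\pm a_I-a|\le2r_j$, by (\ref{tail}). For given $x$, sign and $\kappa'$, (\ref{sep}) leaves at most two such pairs $(I,a)$. This proves (\ref{diag}).

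The sets that define $K$ decrease, and their Lebesgue measures tend to zero. Taking $\phi=\ONE_{[-r_j,r_j]}$ and letting $j\to\infty$ through even values, we obtain the first assertion. Taking $\phi=\psi_j$ and using (\ref{tail}) gives $q\gamma*u_j=\psi_j+\cO(\eta_{j+1}+2^{-j})$. Since the $a_I$ are separated, also $|\gamma*\psi_j|\le C2^{-j}$. For $l<j$ the density of $\lambda_l$ is at most $C/\sigma_{j-1}$, so
\[
|\lambda_l*\psi_j|+|\lambda_l*u_j|\le C2^jr_j/\sigma_{j-1}\le C2^j\eta_j.
\]
Thus (\ref{app1}) holds.

If $W_1,\dots,W_4$ are independent with law $\alpha$, integration against the Fej\'er kernel gives Esseen's bound
\[
\frac1T\int_{-T}^T|\Phi_\alpha(t)|^4\,dt\le C\,\Prob\bigl(|W_1+W_2-W_3-W_4|\le1/T\bigr).
\]
Let $T\ge b_j$. For $\alpha=\lambda_l$ with $l<j$, the probability is at most $C\eta_j$. For the law of $Z_0$ or $Z_1$, the event forces $\{I_1,I_2\}=\{I_3,I_4\}$ for the corresponding intervals in $\cI_{j-2}\cup\cI_{j-1}$, so the probability is at most $C4^{-j}$. By convexity, $T^{-1}\int_{-T}^T\Phi_{\mu_j}^4\le C4^{-j}$. There are $\cO(j^3)$ dyadic ranges between $b_j$ and $b_{j+1}$, so (\ref{psihat}) yields
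\[
\int\bigl(|\widehat\psi_j|+|\widehat u_j|\bigr)\Phi_{\mu_j}^4\,dt\le Cj^32^{-j}.
\]
Now expand $e^{i\tau\mu_j}$ up to order three. The polynomial part is controlled by (\ref{app1}) and $\norm{\mu_j}\le1$. As $\Phi_{\mu_j}$ is real, the transform of the remainder has modulus at most $\tau^4\Phi_{\mu_j}^4$. Fourier inversion and the last display give (\ref{app2}).
\end{proof}

The sum of the $u_j$ has infinite variation. Nevertheless, its translates form a small class.

\begin{lemma}[cost of the approximate inverse]\label{LemU}
The series $U:=\sum_{j\ge j_0}u_j$ converges pointwise, with uniformly bounded partial sums. Both $U$ and $\ONE_K$ belong to $\cD$.
\end{lemma}

\begin{proof}
We verify that both functions have polynomial traces. If $x_1+x_2=x_3+x_4$ in $K$, then (\ref{sep}), for $j\to\infty$, shows that $\{x_1,x_2\}=\{x_3,x_4\}$. Two distinct points therefore lie in at most one translate of $K$, and $\ONE_K$ has at most $1+m+\binom m2$ traces on $m$ points.

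Let $\mathcal J$ be a finite set of indices $j\ge j_1\ge j_0$ of equal parity, and put $W:=\frac q4\sum_{j\in\mathcal J}u_j$. For $j\le j'$ in $\mathcal J$ and $a=a_I\in A_{j'}$, let $a|_j\in A_j$ be the point whose interval contains $I$. If $j<j'$, then
\begin{equation}\label{anc}
0\le a-a|_j\le2\sigma_{j+1},\qquad 2r_{j'}\le\sigma_{j+1},\qquad 12\sigma_{j+1}<r_{j+1}.
\end{equation}
It follows that the $u_j$, $j\in\mathcal J$, have disjoint supports, which proves the first assertion.

Fix $y_1,\dots,y_m$ and a value $\xi$ with non-zero trace. If $W(y_k-\xi)\ne0$, there is a unique $j\in\mathcal J$, the level of $k$, such that $y_k-\xi=a+v$ with $a\in A_j$ and $r_{j+1}/2\le|v|\le r_j$. Let $k^*$ have the maximal level $j^*$, and write $y_{k^*}-\xi=a^*+v^*$ accordingly. For each $k$, let $j_k$ be the largest index in $\mathcal J$, if any, that admits a representation
\[
y_k-y_{k^*}=a_k-a_k'+v_k,\qquad a_k,a_k'\in A_{j_k},\quad|v_k|\le2r_{j_k}.
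\]
We fix these representations. They depend on $\xi$ only through $k^*$.

Suppose that $k$ has level $j$. Then $y_k-y_{k^*}=a-a^*|_j+h$ with $|h|\le2r_j$. So $j_k$ exists and $j\le\min\{j_k,j^*\}$. We also have $y_k-y_{k^*}=a_k|_j-a_k'|_j+h'$ with $|h'|\le2r_j$. By (\ref{sep}), $h=h'$ and
\begin{equation}\label{cond}
a_k'|_j=a_k|_j\qquad\text{or}\qquad a_k'|_j=a^*|_j.
\end{equation}
If $j<\min\{j_k,j^*\}$, then (\ref{anc}) gives $|h|\ge r_{j+1}/2-3\sigma_{j+1}>3\sigma_{j+1}\ge|h'|$, which is impossible. Hence $W(y_k-\xi)=0$ unless $j_k$ exists and (\ref{cond}) holds for $j=\min\{j_k,j^*\}$, and only this level can contribute. If (\ref{cond}) does hold, then $a_k|_j-a_k'|_j+a^*|_j\in A_j$. From (\ref{anc}) and $|\psi_j'|\le Cb_{j+1}$ we then get
\[
W(y_k-\xi)=\cO(\eta_{j_1})+
\begin{cases}
\psi_{j_k}(v_k),&j_k<j^*,\\
\psi_{j^*}(v_k+v^*),&j_k=j^*,\\
\psi_{j^*}(v^*),&j_k>j^*.
\end{cases}
\]

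We count the possibilities. There are $m$ choices of $k^*$. The signs of $j^*-j_k$ and the truth values of the first condition in (\ref{cond}) are monotone in $j^*$, so they form at most $3m+1$ patterns. The second condition says that the dyadic intervals of $a_k'$ and $a^*$ meet, which gives at most $Cm^2$ patterns. Up to $\epsilon$, the number $\psi_{j^*}(v^*)$ takes $C/\epsilon$ values. Finally, if $j^*$ equals some $j_k$, it is determined by the pattern of signs. The vectors $(\psi_{j^*}(v_k+v^*))_k$ are then traces of one function of variation at most $4$, and they lie in $Cm/\epsilon$ cubes of side $\epsilon$. Altogether, the traces of $W$ are covered by $Cm^5\epsilon^{-2}$ cubes of side $\epsilon+C\eta_{j_1}$.

Given $\epsilon$, take the least $j_1\ge j_0$ with $2^{-j_1}\le\epsilon$. A partial sum of $U$ splits into the terms with $j<j_1$, whose variation is at most $C/\epsilon$, and multiples of two functions of the form $W$. So the partial sums have polynomial traces with a common exponent. Hence $U$ has polynomial traces, and Lemma \ref{LemD}(2) applies.
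\end{proof}

\section{Exact inversion by an oscillatory integral}\label{SecEx}

We now use the far components $\lambda_l$ to correct $u_j$ to an exact solution of $\mu*g_j=\psi_j$.

\subsection{Decay of the exponential}

Let $J_n$ denote the Bessel functions, see Appendix \ref{AppBes}. For a finitely supported integer sequence $w=(w_l)_{l>m}$ we write
\[
|w|:=\sum_{l>m}|w_l|,\qquad w\cdot b:=\sum_{l>m}w_lb_l,\qquad B_w(\tau):=\prod_{l>m}J_{|w_l|}(\tau p_l).
\]

\begin{lemma}[reduction to a single term]\label{LemOne}
Let $m\ge j_0$ and $x\in\R$. Among all $w$ with $|w|\le m^3$, choose one that minimizes $|x-w\cdot b|$. If $f$ is supported in $[-1,1]$, with $|f|\le1$ and $|f'|\le b_{m+1}$, then
\[
(e^{i\tau\mu}*f)(x)=i^{|w|}B_w(\tau)\,(e^{i\tau\mu_{m+1}}*f)(x-w\cdot b)+\cO(e^{-m^2})\qquad(0\le\tau\le m^2),
\]
uniformly in $x$, $\tau$ and $f$.
\end{lemma}

\begin{proof}
Put $\Lambda:=\frac12\sum_{l>m}p_l(\delta_{b_l}+\delta_{-b_l})$ and $\mu':=\mu_{m+1}+\Lambda$. Then $\norm{(\mu-\mu')*f}_\infty\le\sigma_{m+1}b_{m+1}=\eta_{m+1}$. The power series shows that $e^{i\tau\mu}-e^{i\tau\mu'}$ is the convolution of $\mu-\mu'$ with a measure of norm at most $\tau e^\tau$. Replacing $\mu$ by $\mu'$ therefore costs at most $\tau e^\tau\eta_{m+1}=\cO(e^{-m^2})$. By (\ref{JA}),
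\[
(e^{i\tau\mu'}*f)(x)=\sum_{w'}i^{|w'|}B_{w'}(\tau)\,(e^{i\tau\mu_{m+1}}*f)(x-w'\cdot b),
\]
and (\ref{Bes1}) gives $\sum_{|w'|=k}|B_{w'}(\tau)|\le\tau^k/k!$. Since $\sum_{k>m^3}\tau^k/k!\le e^{3\tau-m^3}$, the terms with $|w'|>m^3$ contribute at most $e^{4\tau-m^3}=\cO(e^{-m^2})$.

For $|w'|\le m^3$, the points $w'\cdot b$ are distinct multiples of $b_{m+1}$, because $b_{l+1}/b_l$ is an integer larger than $2m^3$. Thus $|x-w'\cdot b|\ge b_{m+1}/2$ if $w'\ne w$. The measure $\mu_{m+1}$ is supported in $[-2b_m,2b_m]$, so $\mu_{m+1}^{*k}*f$ vanishes at these points $x-w'\cdot b$ for all $k\le m^3$. The terms with $w'\ne w$ therefore contribute at most $e^{4\tau-m^3}$ as well.
\end{proof}

\begin{lemma}[inversion of smooth functions]\label{LemDecay}
Let $f\in C^2(\R)$ be supported in $[-1,1]$. If $|f|\le1$ and $|f'|\le b_{j+1}$, then
\begin{equation}\label{decay}
\norm{e^{i\tau\mu}*f}_\infty\le C\bigl(1+\norm{\widehat f}_1\bigr)\exp(-c_1\tau^{4/5})\qquad(\tau\ge j^{5/4}),
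\end{equation}
where $c_1>0$ depends only on $q$. Without these bounds on $f$ and $f'$, the integral $\fR f:=\int_0^\infty e^{i\tau\mu}*f\,d\tau$ still converges in $\cD$, and
\begin{equation}\label{res}
\mu*\fR f=if,\qquad[\fR f]\le C\norm{f''}_\infty.
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma \ref{LemOne} with $m=\lceil\tau^{4/5}\rceil\ge j$. For $m<l\le2m$ we have $\tau p_l\ge c$, so $|B_w(\tau)|\le e^{-cm}$ by (\ref{Bes2}). Since $\Phi_{\mu_{m+1}}$ is real, $\norm{e^{i\tau\mu_{m+1}}*f}_\infty\le\norm{\widehat f}_1$. This proves (\ref{decay}).

For the rest we may assume $\norm{f''}_\infty\le1$, so that (\ref{decay}) applies with $j=j_0$ and $\norm{\widehat f}_1\le C$. We have $V(e^{i\tau\mu}*f)\le Ce^\tau$. By Lemma \ref{LemD}(1), the integrand is continuous in $\cD$, with norm at most $C\sqrt{1+\tau}\exp(-c_1\tau^{4/5})$. Its derivative in $\tau$ is $i\mu*e^{i\tau\mu}*f$. Integration gives $i\mu*\fR f=-f$.
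\end{proof}

\subsection{Removal of the bias}

By (\ref{res}), the function $\Im\fR\psi_j$ solves $\mu*g=\psi_j$. The bound (\ref{res}) on its norm, however, grows with $j$. The decisive point is that the solution is not unique, since $\mu*\Re\fR u_j=0$. We put
\[
s_j^2:=\frac12\sum_{l>j}p_l^2\asymp j^{-3/2},\qquad\beta_j:=s_j\sqrt{2/\pi},\qquad f_j:=\beta_ju_j-i\psi_j,\qquad g_j:=\Re\fR f_j.
\]
Then $\mu*g_j=\psi_j$. This value of $\beta_j$ does two things at once. It gives $u_j$ the leading coefficient one in $g_j$, and it cancels the largest of the other terms.

\begin{lemma}[cost of the correction]\label{LemCorr}
For all $N\ge j_0$, the function $\sum_{N\le j<2N}(g_j-u_j)$ lies in $\cD$ and has norm at most $CN^{-1/8}$.
\end{lemma}

\begin{proof}
We split the integral at $\tau_j:=Dj^{5/4}$, where $D\ge1$ satisfies $c_1D^{4/5}\ge2\log4$. We take $j_0$ so large that $\tau_j\le j^2$. For $\tau\ge\tau_j$, (\ref{decay}) and $\norm{\widehat f_j}_1\le C4^j$ give
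\[
\norm{e^{i\tau\mu}*f_j}_\infty\le C\exp(-c_1\tau^{4/5}/2),\qquad V(e^{i\tau\mu}*f_j)\le C2^je^\tau\le Ce^{2\tau}.
\]
By Lemma \ref{LemD}(1), the integral over $[\tau_j,\infty)$ has norm at most $Ce^{-cj}$. It remains to treat
\[
R_j:=\Re\int_0^{\tau_j}e^{i\tau\mu}*f_j\,d\tau-u_j.
\]

\emph{Step 1: expansion.} Fix $x$, take $w$ from Lemma \ref{LemOne} with $m=j$, and put $x':=x-w\cdot b$. Note that $x'-x\in\Z$, and that $u_j(x)=0$ unless $w=0$. Let $\tau\le\tau_j$, so that $\tau p_j\le C$. We write $e^{i\tau\mu_{j+1}}=e^{i\tau p_j\lambda_j}*e^{i\tau\mu_j}$, expand the first factor and apply (\ref{app2}) to the second. With $u_{j,k}:=\lambda_j^{*k}*u_j$ and $\psi_{j,k}:=\lambda_j^{*k}*\psi_j$, this gives
\[
(e^{i\tau\mu}*f_j)(x)=\sum_{k=0}^{j^3}i^{|w|+k}d_k(\tau)\bigl\{\beta_ju_{j,k}(x')+i(\beta_j\tau-1)\psi_{j,k}(x')\bigr\}+\cO(j^82^{-j}),
\]
where $d_k(\tau):=B_w(\tau)(\tau p_j)^k/k!$ is real. Put $n:=|w|+k$. After taking real parts and integrating, the $k$-th term becomes
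\begin{equation}\label{terms}
i^nu_{j,k}(x')\int_0^{\tau_j}\beta_jd_k\,d\tau\quad(n\text{ even}),\qquad
i^{n+1}\psi_{j,k}(x')\int_0^{\tau_j}(\beta_j\tau-1)d_k\,d\tau\quad(n\text{ odd}).
\end{equation}

\emph{Step 2: the coefficients.} Substitute $z=\tau s_j$. Then $\tau p_j\le Czj^{-1/2}$, and the upper limit becomes $\tau_js_j\ge c\sqrt j$. All arguments $\tau p_l$ in $B_w$ are bounded, and their squares add up to $2z^2$. So by (\ref{Bes2}) the product $B_w$, even with up to three factors omitted, has modulus at most $Ce^{-cz^2}$. Applying (\ref{Bes1}) to at most three factors with $w_l\ne0$, we find
\[
|d_k|\le\frac{C^{k+1}}{k!}\,(zj^{-1/2})^{\min\{n,3\}}e^{-cz^2}.
\]
For even $n\ge2$, the integral in (\ref{terms}) is therefore $\cO(j^{-1}C^k/k!)$. For odd $n\ge3$ it is $\cO(s_j^{-1}j^{-3/2}C^k/k!)=\cO(j^{-3/4}C^k/k!)$.

For $n\le1$ we need the leading term. In $B_0$ we replace the factors $J_0(\tau p_l)$ one at a time by $\exp(-\tau^2p_l^2/4)$. By (\ref{Bes3}) and $\sum_{l>j}(\tau p_l)^4\le Cz^4/j$,
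\[
B_0(\tau)=e^{-z^2/2}+\cO(j^{-1}e^{-cz^2}).
\]
Hence for $n=0$ the integral in (\ref{terms}) equals $\sqrt{2/\pi}\int_0^\infty e^{-z^2/2}dz+\cO(1/j)=1+\cO(1/j)$. For $n=1$, again by (\ref{Bes3}), $d_k=p'\tau\{e^{-z^2/2}+\cO(j^{-1}e^{-cz^2})\}$, where $p'=p_j$ or $p'=p_l/2$ for some $l>j$. Since
\[
\int_0^\infty\bigl(z\sqrt{2/\pi}-1\bigr)ze^{-z^2/2}\,dz=0,
\]
the integral in (\ref{terms}) is in this case $\cO(p_js_j^{-2}j^{-1})=\cO(j^{-3/4})$.

\emph{Step 3: summation over $j$.} Let $\Delta_j(x)$ be the distance from $x$ to $\Z+(A_j\cup\{0\})$. The points of this set are more than $20r_j$ apart. Define the $1$-periodic function
\[
\Omega_j(x):=\min\{1,\Delta_j(x)/r_{j+1}\}\,\ONE_{\{\Delta_j(x)\le2r_j\}}.
\]
For $k\le j^3$, the measure $\lambda_j^{*k}$ is the convolution of a law on $\Z$ with a symmetric law $\nu$ on $[-r_j,r_j]$. The function $\nu*\psi_j$ is odd, bounded by one, supported in $[-2r_j,2r_j]$ and $Cb_{j+1}$-Lipschitz. Therefore $|u_{j,k}|+|\psi_{j,k}|\le C\Omega_j$, and Steps 1 and 2 give
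\[
|R_j|\le Cj^{-3/4}\Omega_j+Cj^{10}2^{-j}.
\]
If $\Omega_{j'}(x)\ne0$ and $j<j'$ has the same parity, then $\Delta_j(x)\le3\sigma_{j+1}$ by (\ref{anc}), so $\Omega_j(x)\le3\eta_{j+1}$. Consequently $\sum_j\Omega_j\le C$, and $\sum_{N\le j<2N}R_j$ is bounded by $CN^{-3/4}$. This sum is continuous, and its variation is at most $\sum_{N\le j<2N}C2^je^{\tau_j}\le\exp(CN^{5/4})$. By Lemma \ref{LemD}(1), its norm is at most $CN^{-3/4}N^{5/8}=CN^{-1/8}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
We first invert the remaining term $S_0:=S(\cdot/r_{j_0})$ of (\ref{bands}). Let $\zeta$ be a real even Schwartz function with $\widehat\zeta(0)=1$, whose transform is supported in a compact symmetric interval on which $\Phi_\mu>0$. By Wiener's lemma, $\mu*\rho*\zeta=\zeta$ for some real $\rho\in L^1(\R)$. The function $S_0-S_0*\zeta$ is a Schwartz function. A smooth partition of unity writes it as $\sum_{k\in\Z}\phi_k(\cdot-k)$, with real $\phi_k$ supported in $[-1,1]$ and $\sum_k\norm{\phi_k''}_\infty<\infty$. By Lemma \ref{LemD}(1) and (\ref{res}),
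\[
g_*:=S_0*\zeta*\rho+\sum_{k\in\Z}(\Im\fR\phi_k)(\cdot-k)
\]
belongs to $\cD$ and satisfies $\mu*g_*=S_0$.

By Lemmas \ref{LemU} and \ref{LemCorr}, the functions $g_*+\sum_{j_0\le j<2^kj_0}g_j$ are uniformly bounded and converge pointwise, as $k\to\infty$, to some $g\in\cD$. Dominated convergence and (\ref{bands}) give $\mu*g=\sgn$ everywhere. By Lemmas \ref{LemApp} and \ref{LemU},
\[
G:=\frac{1-g}2+\frac2q\ONE_K
\]
lies in $\cD$ and satisfies $\mu*G=\ONE_{(-\infty,0]}$. As $\mu$ is symmetric, $\E G(Y_1-\xi)=\E(\mu*G)(X-\xi)=F_\chi(\xi)$, which is (1). Statement (3) now follows from the definition of $\cD$.

Finally, $H:=\sqrt n\,\norm{\widehat F_n-F_\chi}_\infty$ has mean at most $[G]$, and changing one observation changes it by at most $2[G]/\sqrt n$. McDiarmid's inequality \cite{McD} gives $\Prob(H>z)\le\exp(-z^2/(8[G]^2))$ for $z\ge2[G]$. For smaller $z$, twice this bound exceeds one. Thus (2) holds with $c_\mu=1/(8[G]^2)$.
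\end{proof}

\section{Necessary conditions on the error distribution}\label{SecNec}

We now show that two features of (\ref{mu}) cannot be avoided. In this section $\mu$ is a general known error law, $\varepsilon_1,\varepsilon_2,\dots$ are independent with law $\mu$, and an estimator $\widehat F_n(\xi)$ is any Borel function of $(Y_1,\dots,Y_n,\xi)$. If no rate is required, the admissible errors can be described completely.

\begin{theorem}[Glivenko--Cantelli theorem for deconvolution]\label{GC}
There are estimators with $\norm{\widehat F_n-F_\chi}_\infty\to0$ in probability for every $\chi$ if and only if $\mathcal N_\mu$ contains no interval and, for some $k\ge1$ and some Borel function $\phi$ (a constant if $k=1$),
\begin{equation}\label{rigid}
\Prob\bigl(\varepsilon_1=\phi(\varepsilon_2-\varepsilon_1,\dots,\varepsilon_k-\varepsilon_1)\bigr)>0.
\end{equation}
In that case almost sure convergence can be achieved.
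\end{theorem}

Condition (\ref{rigid}) holds if $\mu$ has an atom. It fails for every absolutely continuous $\mu$, because a graph is a Lebesgue null set. It also fails for the classical Cantor distribution. Indeed, the $k$ ternary expansions almost surely agree at infinitely many places. Given these places and all other digits, the differences are known, while $\varepsilon_1$ still has a continuous law. So a continuous error needs a singular component, but singularity alone is not enough.

\begin{proof}
If $\Phi_\mu$ vanishes on an interval, some real non-zero Schwartz function $h$ has $\mu*h=0$ and $\int h=0$. Adding a small multiple of $h$ to the Cauchy density gives two targets with the same $\chi*\mu$, so consistency is impossible. Next suppose that $\widehat F_n$ is consistent, and put $T_n:=\inf\{\xi\in\mathbb Q:\widehat F_n(\xi)\ge1/2\}$. Under $\chi=\delta_\theta$ we have $\Prob(T_n=\theta)\to1$. Hence
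\[
\int\Prob\bigl(T_k(\theta+\varepsilon_1,\dots,\theta+\varepsilon_k)=\theta\bigr)\,d\theta>0
\]
for some $k$. By Fubini's theorem and the substitution $y=\theta+\varepsilon_1$, there is a fixed $y$ such that $\varepsilon_1=y-T_k(y,y+\varepsilon_2-\varepsilon_1,\dots,y+\varepsilon_k-\varepsilon_1)$ with positive probability. This is (\ref{rigid}).

Conversely, assume both conditions. Then $\chi\mapsto\chi*\mu$ is injective. By tightness, its inverse is continuous for the L\'evy metric $d$. Let $P_n$ be the empirical law of the data, fix a dense sequence of probability measures, and let $\mathcal C_n$ consist of its members $\chi'$ with $d(\chi'*\mu,P_n)<n^{-1/3}$. By (\ref{dkw}) and the Borel--Cantelli lemma, almost surely $\chi$ lies in the closure of $\mathcal C_n$ for all large $n$, and $\rho_n:=\operatorname{diam}\mathcal C_n+1/n\to0$. The first member $\chi_n$ of $\mathcal C_n$ then satisfies $d(\chi_n,\chi)<\rho_n$.

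Evaluate $Y_1-\phi(Y_2-Y_1,\dots,Y_k-Y_1)$ on consecutive disjoint blocks of $k$ observations, obtaining $\theta_1,\theta_2,\dots$. By (\ref{rigid}), every atom of $\chi$ almost surely occurs in this sequence. Map each $x$ to the first $\theta_l$, $l\le n/k$, with $|x-\theta_l|\le\rho_n$, and leave $x$ fixed if there is none. Let $\widehat F_n$ be the d.f.\ of the image of $\chi_n$. Then $\widehat F_n\to F_\chi$ weakly. For an atom $\theta$ and large $n$, the whole interval $[\theta-\rho_n,\theta+\rho_n]$ is mapped to $\theta$, so $\widehat F_n$ jumps there by at least $\chi(\{\theta\})-2\rho_n$. It follows that $\widehat F_n(\xi)\to F_\chi(\xi)$ and $\widehat F_n(\xi-)\to F_\chi(\xi-)$ for every $\xi$. For d.fs.\ this implies uniform convergence.
\end{proof}

The proof of Theorem \ref{Main} relied on solutions of $\mu*g=0$, and hence on zeros of $\Phi_\mu$. No estimator can do without such zeros.

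\begin{theorem}[necessity of zeros]\label{Zeros}
Let $\mu$ be continuous and symmetric, and suppose that $\mathcal N_\mu\cap[T,2T]=\emptyset$ for arbitrarily large $T$. Then
\[
\lim_{n\to\infty}\sqrt n\,\inf_{\widehat F_n}\sup_\chi\E\,|\widehat F_n(0)-F_\chi(0)|=\infty.
\]
\end{theorem}

This applies, for example, to every symmetrization in the sense of \cite{K1} of a continuous error with zero-free c.f.

\begin{proof}
Fix an even Schwartz function $\zeta$ with $\zeta(0)=1$, whose transform is non-negative and supported in $1\le|t|\le2$. Take $T$ as in the statement and put $Q:=\sup_x\mu([x,x+1/T])$. The constants below do not depend on $T$. By Wiener's lemma, there is a real $\rho\in L^1(\R)$ such that $h:=\rho*\zeta(T\cdot)$ satisfies $\mu*h=\zeta(T\cdot)$.

Consider the probability density $(2\pi T)^{-1}\widehat\zeta(t/T)$. On its support $\Phi_\mu$ has constant sign. The mean of $\Phi_\mu$ is $\int\zeta(Tx)\mu(dx)=\cO(Q)$, and the mean of $1/\Phi_\mu$ is $h(0)$. By Jensen's inequality, $|h(0)|\ge c/Q$.

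Choose $x_0$ with $\mu([x_0,x_0+1/T])\ge Q/2$, and let $\omega(x):=T/(\pi(1+T^2x^2))$. For large $n$, both
\[
f_0:=\frac12\,\omega(\cdot+x_0)+\frac{|h'|}{2\norm{h'}_1}\qquad\text{and}\qquad f_1:=f_0+\sqrt{Q/n}\;h'
\]
are probability densities. Their d.fs.\ differ at zero by at least $c/\sqrt{nQ}$. Since $\mu*f_0\ge cQ\omega$,
\[
\int\frac{(\mu*f_1-\mu*f_0)^2}{\mu*f_0}\,dx\le\frac Cn\int\frac{T^2\zeta'(Tx)^2}{\omega(x)}\,dx\le\frac Cn.
\]
Le Cam's two-point bound \cite[Theorem 2.2]{Tsy} shows that the lower limit of the expression in the theorem is at least $c/\sqrt Q$. As $\mu$ is continuous, $Q\to0$ when $T\to\infty$.
\end{proof}

\section{Conclusion}\label{SecCon}

We have found continuous errors with $\Phi_\mu(\pm\infty)=0$ under which an arbitrary d.f.\ is recovered by a single integral with a bounded kernel. The corresponding estimator shares unbiasedness, the DKW inequality and the Donsker theorem with the empirical d.f. Among symmetric continuous errors this can happen only if the c.f.\ has zeros, so zeros are here an asset.

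Our result is an existence theorem, and we have not attempted to make $c_\mu$ large. The errors (\ref{mu}) have no logarithmic moment, because $\sum_jp_j\log b_j=\infty$, and we give no rate for the decay of their c.fs. We do not know whether a continuous error with finite mean, or with a polynomially decaying c.f., can satisfy Theorem \ref{Main}(2). We also leave open whether Theorem \ref{Zeros} holds without symmetry.

\appendix

\section{Bessel functions}\label{AppBes}

The following facts, for $x\ge0$, are classical \cite{Watson}. The Jacobi--Anger expansion reads
\begin{equation}\label{JA}
e^{ix\cos\theta}=\sum_{n\in\Z}i^{|n|}J_{|n|}(x)e^{in\theta}.
\end{equation}
The functions $J_n$ are real and satisfy
\begin{gather}
|J_n(x)|\le(x/2)^n/n!\qquad(n\ge0),\label{Bes1}\\
J_0(x)=e^{-x^2/4}+\cO(x^4),\qquad J_1(x)=\frac x2\bigl\{J_0(x)+\cO(x^2)\bigr\}.\label{Bes3}
\end{gather}
By Parseval's identity and (\ref{JA}), $|J_n|\le2^{-1/2}$ for $n\ge1$. Moreover, $J_0$ is the c.f.\ of the arcsine density, so $|J_0|$ is bounded away from one outside any neighborhood of zero. Together with (\ref{Bes3}) this gives
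\begin{equation}\label{Bes2}
\sup_{n\ge0}|J_n(x)|\le\exp\bigl(-c\min\{x^2,1\}\bigr).
\end{equation}

\section{Entropy bounds}\label{AppEnt}

We use a consequence of Theorems 2.5.2 and 2.14.1 in \cite{VW}. Let $|f|\le M$, $A\ge e$ and $d\ge1$. Suppose that, for every finitely supported probability measure $Q$ and every $0<\epsilon\le1$, the translates of $f$ can be covered by $(A/\epsilon)^d$ balls of radius $\epsilon M$ in $L^2(Q)$. Then $f\in\cD$ and $[f]\le CM\sqrt{d\log A}$. Complex functions are split into real and imaginary parts.

\begin{proof}[Proof of Lemma \ref{LemD}]
By Fatou's lemma, the functions with $[f]<\infty$ form a Banach space. Asymptotic tightness of the empirical process in $\ell^\infty(\R)$ is preserved by sums and by limits in $[\,\cdot\,]$, and the finite-dimensional distributions always converge. So $\cD$ is a closed subspace.

For (1), let $T(y)$ be the variation of $f$ on $(-\infty,y]$. The function $\xi\mapsto\int T(y-\xi)Q(dy)$ is monotone with values in $[0,V]$, and its increments dominate the $L^1(Q)$-distances between the translates. A squared $L^2(Q)$-distance is at most $2M$ times the $L^1(Q)$-distance. Hence $1+2V/(M\epsilon^2)$ balls suffice, and we may take $d=2$ and $A=e+V/M$.

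For (2), we follow the sampling argument of Dudley \cite{Dudley78}. Suppose that $N\ge2$ translates are pairwise more than $\epsilon$ apart in $L^2(Q)$. Any two of them differ by more than $\epsilon/2$ on a set of $Q$-measure at least $c\epsilon^2$. With positive probability, a sample from $Q$ of size $m=\lceil C\epsilon^{-2}\log N\rceil$ meets all these sets. On such a sample the $N$ traces lie in different cubes of side $\epsilon/2$. Therefore $N\le(C\epsilon^{-3}\log N)^d$, which implies $N\le(C/\epsilon)^{6d}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{DKW} A. Dvoretzky, J. Kiefer, J. Wolfowitz, Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. \emph{Ann. Math. Statist.} 27 (1956), 642--669.
\bibitem{Massart} P. Massart, The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18 (1990), 1269--1283.
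\bibitem{K1} H. Kaiser, Deconvolution of arbitrary distribution functions and densities. arXiv:2510.04742 (2025).
\bibitem{K2} H. Kaiser, Deconvolution of distribution functions without integral transforms. arXiv:2510.25916 (2025).
\bibitem{HL} P. Hall, S. N. Lahiri, Estimation of distributions, moments and quantiles in deconvolution problems. \emph{Ann. Statist.} 36 (2008), 2110--2134.
\bibitem{DGJ} I. Dattner, A. Goldenshluger, A. Juditsky, On deconvolution of distribution functions. \emph{Ann. Statist.} 39 (2011), 2477--2501.
\bibitem{ST} J. S\"ohl, M. Trabs, A uniform central limit theorem and efficiency for deconvolution estimators. \emph{Electron. J. Stat.} 6 (2012), 2486--2518.
\bibitem{MMB} K. Mynbaev, C. Martins-Filho, C. Brown, Estimation of distribution functions, their jumps and interval probabilities under measurement error. arXiv:2608.13152 (2026).
\bibitem{BG} D. Belomestny, A. Goldenshluger, Density deconvolution under general assumptions on the distribution of measurement errors. \emph{Ann. Statist.} 49 (2021), 615--649.
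\bibitem{Salem} R. Salem, On singular monotonic functions whose spectrum has a given Hausdorff dimension. \emph{Ark. Mat.} 1 (1951), 353--365.
\bibitem{Rudin60} W. Rudin, Fourier--Stieltjes transforms of measures on independent sets. \emph{Bull. Amer. Math. Soc.} 66 (1960), 199--202.
\bibitem{Mal} P. Malliavin, Impossibilit\'e de la synth\`ese spectrale sur les groupes ab\'eliens non compacts. \emph{Publ. Math. IH\'ES} 2 (1959).
\bibitem{Rudin62} W. Rudin, \emph{Fourier Analysis on Groups}. Interscience, 1962.
\bibitem{Dudley99} R. M. Dudley, \emph{Uniform Central Limit Theorems}. Cambridge University Press, 1999.
\bibitem{McD} C. McDiarmid, On the method of bounded differences. In \emph{Surveys in Combinatorics 1989}, Cambridge University Press, 148--188.
\bibitem{Tsy} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{Watson} G. N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed. Cambridge University Press, 1944.
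\bibitem{VW} A. W. van der Vaart, J. A. Wellner, \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{Dudley78} R. M. Dudley, Central limit theorems for empirical measures. \emph{Ann. Probab.} 6 (1978), 899--929.
\end{thebibliography}

\end{document}
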